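# Priorities and the Price of Guaranteed Equilibria in Oligopolistic Packet Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

In an oligopolistic packet routing game, each player sends a fleet of packets through a shared network over time. Pure Nash equilibria are known to exist when conflicts are resolved by a priority list on the players. We prove a converse for local forwarding policies, under which an edge sees only the owners and arrival times of the packets that reach it.

Call such a policy *stable* if it admits a pure equilibrium in every multi-commodity game, including games in which players have private links with opening hours. We show that every stable policy ranks the players so that, along any path, no player's deliveries are affected by a lower ranked player. This holds even if the policy randomizes or idles. Hence no neutral policy is stable, and every stable non-idling policy is a priority list. For non-idling policies that restart whenever the queue empties and use names only by comparing them, the last conclusion needs no private links.

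We then determine the best price of anarchy that stable policies achieve for the total arrival time, in networks with positive transit times, no private links, and at most $D$ edges per route. It is $\Theta(D)$ for non-idling policies and $\Theta(\log D)$ in general. The logarithmic bound is attained by a randomized policy that is given $D$.

**Keywords and phrases** Competitive Packet Routing, Nash Equilibrium, Priority Policy, Coordination Mechanism, Price of Anarchy

## 1 Introduction

The operator of a road or communication network rarely chooses the routes of its traffic. What it can choose is the forwarding policy, that is, the rule deciding who proceeds when an edge cannot take everybody at once. The users then select their routes in response to this rule.

Peis, Tauer, Timmermans and Vargas Koch [17] model this situation by *oligopolistic competitive packet routing games*. Edges have transit times and capacities. Every player owns many packets and minimizes the sum of their arrival times. The motivating example is a city whose traffic consists of a few autonomous fleets, some of which have bought priority over the others. If the policy is a priority list on the players, a pure equilibrium always exists [17, Corollary 5]. If the list interleaves the packets of different players, existence fails already on two parallel edges [17, Example 2].

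This leaves the operator with two questions. The first is whether it has to favor some players over others in order to guarantee an equilibrium. Counterexamples for particular policies do not settle this, since a policy may also use randomization, memory, or deliberate delays. The second is how efficient a policy with this guarantee can be in a general network. We address both questions for local policies.

### Contributions

A *local policy* runs separately at each edge and sees the owners and arrival times of the packets that reach this edge. It is *stable* if every game has a pure equilibrium, where games may contain private links with opening hours, such as a depot gate or a ferry connection.

In Section 3 we show that every stable policy is *ranked*: the relation "player $i$ can affect the deliveries of player $j$ along a path" is acyclic (Theorem 4). This has the following consequences.

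- No policy that treats all players alike is stable.
- Every stable non-idling policy is a priority list on the players.
- A deterministic policy that serves each player's packets in her own order is stable if and only if it is ranked. If it is not ranked, it does not guarantee $\alpha$-approximate equilibria for any $\alpha$.

For *queueing disciplines* we remove the private links (Theorem 7). These are the non-idling policies that restart whenever the queue empties and use names only by comparing them. Thus, in the networks of [17], priority lists are the only queueing disciplines, deterministic or randomized, that can guarantee an equilibrium.

Sections 4 and 5 concern efficiency in multi-commodity games without private links. Let $D$ bound the number of edges on a route. In Section 4 we show that every stable non-idling policy has price of anarchy $\Omega(D)$, and that the lists of [17] achieve $O(D)$ if all routes have positive length. In Section 5 we show that every stable policy has price of anarchy $\Omega(\log D)$. For each $D$ we also construct a stable randomized policy that achieves $O(\log D)$ if all transit times are positive. The upper bounds do not depend on the number of players or on the sizes of their fleets.

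Our impossibility results do not cover policies that read routes or other header data, or that are tailored to a given game. For randomized policies that idle, we prove that being ranked is necessary for stability, but not that it is sufficient.

### Related Work

Equilibrium existence in routing over time has mostly been studied one policy at a time. Hoefer et al. [12] treat FIFO, time sharing and global rankings. Werth et al. [19] give a FIFO game without equilibrium. Ismaili [13] shows that deciding existence is $\Sigma_2^P$-complete, using auxiliary players to turn a short delay into a long one. We use auxiliary players in the same spirit in Theorem 7. Harks et al. [11] study priority lists for players with one packet each, Scheffler et al. [18] study right-of-way rules, and Adamik and Sering [1] prove non-existence for splittable flows over time. In a static model, Farzad et al. [8] show that global priorities guarantee equilibria while edge-dependent ones do not.

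Characterizations of all rules that guarantee equilibria are known in cost sharing. They are due to Chen, Roughgarden and Valiant [5] and to Gopalakrishnan, Marden and Wierman [10]. We follow the program of [5], which first characterizes the stable rules and then optimizes over them. In cost sharing, the stable rules include a neutral one, the Shapley value. Our results show that packet routing has no counterpart to it.

Designing local rules for selfish users is the subject of coordination mechanisms [6]. Logarithmic bounds are known for unrelated machines [3], and Cole et al. [7] ask for good queueing policies for routing over time. Bhattacharya et al. [4] treat trees. For general networks, Kulkarni and Mirrokni [14] prove a bound of $O(D^2)$ in a model with packet sizes and weights, and Harks et al. [11] apply their technique to priority lists. For identical packets, Theorem 8 makes the dependence on $D$ linear and Theorem 12 makes it logarithmic. The efficiency bounds of [17] require a common source.

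Our logarithmic policy combines frames and random delays [15], exponential prices [2], random early detection [9] and exponential backoff [16]. The nested intervals in the matching lower bound are familiar from online routing [2].

## 2 Preliminaries

### The Model

A *game* consists of a directed multigraph $G=(V,E)$ and a finite set $N\subset\mathbb N$ of players. Edge $e$ has an integral transit time $\tau_e\ge 0$, and at most $u_e\in\mathbb N_{>0}$ packets may enter it per time step. No directed cycle has transit time zero, so within a step the edges can be processed in an order compatible with the movement of the packets.

Player $i$ has $k_i$ identical packets, a source $s_i$ and a sink $t_i$. Her strategy $x_i$ assigns a simple $s_i$-$t_i$-path and an integral release time to each packet. Her cost $C_i(x)$ is the expected sum of the arrival times of her packets, and $C(x)=\sum_i C_i(x)$. A pure profile $x$ is an *$\alpha$-approximate equilibrium* if $C_i(x)\le\alpha\, C_i(y_i,x_{-i})$ for all $i$ and $y_i$. For $\alpha=1$ it is an *equilibrium*.

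A *(local) policy* is an online algorithm, possibly randomized, of which an independent copy runs at the tail of each edge $e$. The copy knows $u_e$, $\tau_e$ and the current time, and it observes how many packets of each player arrive in each step. It decides how many waiting packets of each player enter $e$. A secondary rule, which has no effect on these numbers, selects the packets that use a player's slots. We require that all expected arrival times are finite in every profile of every game.

A policy is

- *order-preserving* if the secondary rule selects the player's waiting packets of smallest index;
- *non-idling* if it never leaves capacity unused while a packet waits;
- *neutral* if it is invariant, in distribution, under renaming the players;
- a *priority list* if it is non-idling and there is a linear order $\prec$ on $\mathbb N$ such that, almost surely, no packet of $j$ enters an edge while a packet of some $i\prec j$ is left waiting there.

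The policies of [17] are order-preserving priority lists.

### Private links

A *link* is an edge with capacity one, transit time zero and a set of opening times, which lies on the source-sink paths of only one player. Links are not controlled by the policy. Whenever a link is open, the waiting packet of smallest index passes. A packet that never arrives has arrival time $\infty$. Unless we say otherwise, games have no links.

▶ **Definition 1.** A policy is *stable* if every game, with or without links, has an equilibrium.

### Influence

A *corridor* is a directed path of ordinary edges, together with an entry node and a later exit node for each of finitely many players. A *load* $\sigma$ is a finite multiset of pairs $(i,a)$. Each pair stands for a packet of player $i$ that starts at her entry node at time $a$ and travels to her exit node.

Let $B_j(\sigma,\theta)$ be the number of packets of $j$ that reach her exit node after time $\theta$. All packets of one player follow the same route, so the distribution of $B_j(\sigma,\theta)$ does not depend on indices or on the secondary rule.

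▶ **Definition 2.** Player $i$ *influences* player $j\ne i$ if, for some corridor, load $\sigma$ and times $a,\theta$, the variables $B_j(\sigma,\theta)$ and $B_j(\sigma+(i,a),\theta)$ have different distributions. A policy is *ranked* if there is a linear order $\prec$ on $\mathbb N$ such that $i$ influences $j$ only if $i\prec j$.

Every acyclic relation extends to a linear order. So a policy is ranked if and only if its influence relation has no cycle.

▶ **Example 3.** Consider FIFO with ties broken in favor of the smaller name, on a single edge of capacity one. Player 1 influences player 3, since adding $(1,0)$ to the load $\{(3,0)\}$ delays player 3. Player 3 also influences player 1, since adding $(3,0)$ to the load $\{(2,0),(1,1)\}$ delays player 1. Hence FIFO is not ranked.

## 3 Existence of Nash equilibria

We first turn an arbitrary cycle of influences into a game without equilibrium. We then derive the characterizations, and finally remove the links for queueing disciplines.

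The situations in which the influences occur may involve unrelated times and many other players, and we know nothing about the policy outside them. Fleets resolve this difficulty. A player can exert influence with one packet and be influenced through others, so every route needs to visit only one corridor. The two roles are coupled by a private bottleneck in front of her sink.

▶ **Theorem 4.** *Every stable policy is ranked. If a deterministic policy is not ranked, then for every $\alpha\ge1$ there is a game with links that has no $\alpha$-approximate equilibrium.*

**Proof.** Let $i_1,\dots,i_r$ be $r\ge2$ distinct players such that $i_h$ influences $i_{h+1}$, with indices modulo $r$. For each $h$ there are a corridor $Q_h$, loads $\sigma_h^0$ and $\sigma_h^1=\sigma_h^0+(i_h,a_h)$, a time $\theta_h$ and an integer $c_h\ge1$ such that the probabilities

$$p_h^b:=\Pr\big[B_{i_{h+1}}(\sigma_h^b,\theta_h)\ge c_h\big],\qquad b\in\{0,1\},$$

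are different. Put

$$K=\sum_h|\sigma_h^1|,\qquad \Delta=\min_h|p_h^0-p_h^1|,\qquad \varepsilon=\frac{\Delta}{8K}.$$

Choose an integer $H>K+\max_h\max\{\theta_h,a_h\}$ so large that the following holds for every choice of the loads $\sigma_h^{b_h}$: with probability at least $1-\varepsilon$, all packets leave their corridors by time $H$. Let $M$ be a large integer and

$$M_h=\big\lfloor M\,(p_{h-1}^0+p_{h-1}^1)/2\big\rfloor .$$

Note that $M_h\le M$ and that $M_h\to\infty$ with $M$. Below, $O(1)$ denotes quantities bounded independently of $M$.

*The game.* Take disjoint copies of the corridors. Every player who occurs in some $\sigma_h^1$ gets a new source and a new sink. For each $h$, add new nodes $w_h,y_h,z_h$ and the following links.

1. For each pair $(i,a)$ of $\sigma_h^0$, counted with multiplicity, a *ticket* leads from $s_i$ to the entry node of $i$ in $Q_h$. It is open only at time $a$.
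2. One further ticket, open only at time $a_h$, leads from $s_{i_h}$ to $w_h$. A link that is always open leads from $w_h$ to the entry node of $i_h$ in $Q_h$.
3. For each player $i\notin\{i_h,i_{h+1}\}$ occurring in $\sigma_h^0$, a link that is always open leads from her exit node in $Q_h$ to $t_i$.
4. From the exit node of $i_h$ in $Q_{h-1}$, there are $K$ parallel *gates* to $y_h$. They are closed exactly at the times $\theta$ with $\theta_{h-1}<\theta<H$.
5. Two links, open from time $H$ on, start at the exit node of $i_h$ in $Q_h$ and at $w_h$. One ends in $y_h$ and the other in $z_h$. We fix this *wiring* at the end of the proof. Let $m_h$ be the number of packets of $i_h$ in $\sigma_h^0$. Put $(m_h^y,m_h^z)=(m_h,0)$ if the link from $Q_h$ ends in $y_h$, and $(m_h^y,m_h^z)=(0,m_h)$ otherwise.
6. A link from $y_h$ to $t_{i_h}$ is open before time $H$, in $c_{h-1}+m_h^y$ consecutive steps starting at $2H$, and from time $M$ on.
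7. A link from $z_h$ to $t_{i_h}$ is open in $m_h^z$ consecutive steps starting at $2H$, and from time $M_h$ on.

Every player has as many packets as tickets. The network is acyclic. Each route of a player uses one of her tickets and at most one corridor, which it follows from her entry node to her exit node.

*Proper strategies.* Call a strategy *proper* if its packets use distinct tickets and are released in time for them. An improper strategy has infinite cost. A proper strategy has finite cost whatever the others do. So in an exact or approximate equilibrium all strategies are proper.

Given proper strategies, exactly one packet of $i_h$ passes $w_h$. We call it her *free packet*. Let $b_h=1$ if it enters $Q_h$, and $b_h=0$ otherwise. Then $Q_h$ carries the load $\sigma_h^{b_h}$.

*Best responses.* Fix proper strategies for all players except $i_h$, and consider her proper strategies. Let $\rho=1$ if her free packet travels to $y_h$, and $\rho=0$ if it travels to $z_h$. Let $B$ be the number of her packets that leave $Q_{h-1}$ after time $\theta_{h-1}$, and write $c=c_{h-1}$. The distribution of $B$ depends only on $b_{h-1}$.

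Suppose that all packets leave their corridors by time $H$. Every packet that passes a gate by time $\theta_{h-1}$ reaches the sink before time $H$. All her other packets bound for $y_h$ or $z_h$ get there during $[H,2H)$. In this interval, exactly $m_h^z+1-\rho$ packets reach $z_h$. At least $B+m_h^y+\rho$ reach $y_h$, with equality if her packets use distinct gates.

By items 6 and 7, exactly $1-\rho$ packets wait until $M_h$, and at least $(B+\rho-c)^+$ wait until $M$, again with equality for distinct gates. All her remaining packets arrive at time $O(1)$. So the sum of her arrival times is at least

$$F_\rho:=M\,(B+\rho-c)^+ +(1-\rho)M_h ,$$

and it is $F_\rho+O(1)$ if she uses distinct gates.

The excluded event has probability at most $\varepsilon$. We always have $0\le F_\rho\le KM$. Moreover, the sum of her arrival times is always at most $K(M+X)+O(1)$, where $X$ is the last time a packet leaves a corridor, and $\mathbb E X=O(1)$. Hence her least cost for a given $\rho$ differs from $\mathbb E F_\rho$ by at most

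$$\varepsilon KM+O(1)=\Delta M/8+O(1).$$

Since $(B+1-c)^+-(B-c)^+$ is the indicator of $B\ge c$,

$$\mathbb E F_1-\mathbb E F_0=M\,p_{h-1}^{\,b_{h-1}}-M_h .$$

This difference has absolute value at least $\Delta M/2-1$, and its sign is opposite for the two values of $b_{h-1}$. For large $M$, therefore, every best response has $\rho=1$ for one value of $b_{h-1}$ and $\rho=0$ for the other. This correspondence does not depend on the wiring.

*The contradiction.* According to the wiring, either $b_h=\rho$ or $b_h=1-\rho$. We can thus choose the wirings so that best responses satisfy $b_h=b_{h-1}$ for $h=2,\dots,r$, and $b_1=1-b_r$. No profile satisfies all these conditions.

*Deterministic policies.* Now let $c_h$ be the larger of the two values $B_{i_{h+1}}(\sigma_h^b,\theta_h)$. Choose $H$ so that the excluded event is empty, and put $M_h=\lfloor\sqrt M\rfloor$. If $B=c$, then $F_1=M$ and $F_0=M_h$. If $B<c$, then $F_1=0$ and $F_0=M_h$. In both cases the wrong value of $\rho$ is more expensive by a factor of $\Omega(\sqrt M)$. For large $M$, the same contradiction applies to $\alpha$-approximate equilibria. ◀

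For the converse we use the sequential argument of [11, 17].

▶ **Lemma 5.** *Suppose there is a linear order on $\mathbb N$ such that, in every game with or without links, no player's cost depends on the strategies of later players. Then the policy is stable.*

**Proof.** A player's cost is at least her largest release time. So only finitely many of her strategies stay below any finite cost, and a best response exists. Let the players choose best responses in the given order. Later choices do not affect the optimality of earlier ones. ◀

▶ **Corollary 6.**

1. *No neutral policy is stable.*
2. *Every ranked non-idling policy is a priority list. In particular, so is every stable non-idling policy.*
3. *A deterministic order-preserving policy is stable if and only if it is ranked.*

**Proof.** (1) For a neutral policy, influence is symmetric. If the policy is stable, Theorem 4 implies that nobody influences anybody. Take one edge of capacity one, and choose $\theta$ such that a lone packet arriving at time $0$ enters by time $\theta$ with probability at least $1/2$. Let $2\theta+3$ players send one packet each at time $0$. In expectation, more than $\theta+1$ packets enter by time $\theta$, which exceeds the capacity.

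(2) Consider a load $\sigma$ on a single edge and an initial segment $S$ of the ranking. Let $\sigma_S$ consist of the packets owned by $S$. Under $\sigma_S$ the policy does not idle, so the number of packets that enter by time $\theta$ is the largest feasible number $A(\theta)$.

Under $\sigma$, at most $A(\theta)$ packets of $S$ enter by time $\theta$. The other players do not influence $S$, so the expected number is still $A(\theta)$. Hence the number equals $A(\theta)$ almost surely, for every $\theta$. Thus, whenever a packet of $S$ is left waiting, packets of $S$ use the whole capacity in that step.

(3) Necessity is Theorem 4. Conversely, apply Definition 2 to single edges. The slots that $j$ receives at an edge up to time $\theta$ depend only on the arrivals of the players $i\preceq j$ up to time $\theta$. Her own indices determine which packets use these slots. By induction over the steps and the processing order, the players $i\preceq j$ move exactly as if the others were absent. Lemma 5 applies. ◀

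We now return to games without links. A *queueing discipline* is a non-idling policy with two further properties.

- It ignores $\tau_e$ and the absolute time, and it restarts whenever a step ends with no packet waiting.
- It is invariant under renamings of the players that preserve the order of their names.

Examples are FIFO, LIFO and longest-queue-first, with ties broken by name or at random, as well as service in random order and round robin that restarts with each busy period.

▶ **Theorem 7.** *If a queueing discipline is not a priority list, then some multi-commodity game without links has no equilibrium. Consequently, an order-preserving queueing discipline guarantees an equilibrium in all games without links if and only if it is a priority list.*

**Proof.** The second statement follows from the first and Lemma 5.

A *duel* occurs when exactly two packets, of different players, arrive together at an empty edge of capacity one. The smaller name wins with a probability that depends only on the discipline. If this probability lies strictly between $0$ and $1$, Appendix A gives a game without equilibrium. Assume therefore that duels are decided deterministically.

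By Corollary 6(2), the discipline is not ranked. Take the game without equilibrium from the proof of Theorem 4. A packet waits fewer than $K$ steps at each ordinary edge. So all proper strategies cost less than some number $T^*$, no matter when the other packets appear. Reopen all tickets from time $T^*$ on. Improper strategies then cost at least $T^*$, and the proof of Theorem 4 remains valid. Every link is now closed at only finitely many times.

Replace a link that is closed at times $\vartheta_1<\dots<\vartheta_m$ by a path $g_0,g_1,\dots,g_m$ of ordinary edges with capacity one and transit time zero. For $j=1,\dots,m$, add a *helper* with one packet and her own source and sink. Her only route consists of a new edge of transit time $\vartheta_j$, the edge $g_j$, and a new edge to her sink. After shifting the original names if necessary, we can name the helpers so that they win their duels against all original players.

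The packets of the link's owner reach $g_j$ at a rate of at most one per step. Hence the helper finds no queue, meets at most one packet, and enters at once. Her unique best response is release time $0$. Since the discipline does not idle, $g_j$ then passes the owner's packets in the same steps as a link that is closed only at $\vartheta_j$.

We claim that $g_0,\dots,g_j$ together pass packets in the same steps as a link closed at $\vartheta_1,\dots,\vartheta_j$. This is clear for $j=0$. A link closed at $\vartheta_1,\dots,\vartheta_{j-1}$ is open from $\vartheta_j$ on. Closing it also at $\vartheta_j$ shifts the maximal run of consecutive departures starting at $\vartheta_j$ by one step, and changes nothing else. The edge $g_j$ has exactly this effect, which proves the claim.

The proof of Theorem 4 uses only how many packets pass a link in each step. So the new game has no equilibrium either. ◀

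## 4 Efficiency of non-idling policies

In the games of this section and the next, there are no links and every source-sink path has positive transit time. A game has *dilation at most $D$* if all simple source-sink paths have at most $D$ edges.

Let $\mathrm{OPT}$ be the least total arrival time of any schedule that respects the capacities. This benchmark does not depend on the policy, and it is at most the social optimum of [17], which has to obey the list. The *price of anarchy* is the supremum of $C(x)/\mathrm{OPT}$ over the equilibria $x$ of the games considered.

Fix an optimal schedule. Let $P_q$ be the simple path and $T_q\ge1$ the arrival time of packet $q$ in it. At most $u_e(T+1)$ packets enter $e$ by time $T$, and none arrives before time $1$. So for every real $T\ge 0$,

$$|\{q: e\in P_q,\ T_q\le T\}|\le 2u_eT. \tag{1}$$

By Corollary 6, a stable non-idling policy is a priority list. We now determine how efficient these are.

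▶ **Theorem 8.** *In games of dilation at most $D$ whose routes have positive transit time, every order-preserving priority list has price of anarchy at most $64D$. Every priority list has price of anarchy at least $\lfloor (D-1)/2\rfloor$, even if all transit times are positive.*

**Proof.** Let $x$ be an equilibrium. Player $i$ can deviate by sending each of her packets $q$ along $P_q$ at time $0$, with indices sorted by $T_q$. Let $W_q$ be the arrival time of $q$ when its owner alone deviates in this way. Then $C(x)\le\sum_qW_q$.

For real $t>0$, let $n(t)$ be the number of packets that arrive at time $t$ or later under $x$. Let $n_e(t)$ count those among them that use $e$, so that $\sum_en_e(t)\le Dn(t)$. Define

$$U(t)=\{q: W_q>2t,\ T_q\le t/(16D)\}.$$

The interval $[t,2t]$ contains at least $t-1$ steps, and a packet $q\in U(t)$ is in transit during at most $T_q$ of them. So it is left waiting in at least $t-2T_q$ of these steps.

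Whenever $q$ is left waiting at $e$, exactly $u_e$ other packets enter $e$. Those of higher ranked players move as under $x$ and are counted by $n_e(t)$. By (1), at most $2u_eT_q$ packets of the same player have priority over $q$ at $e$. Therefore

$$\sum_{e\in P_q}\frac{n_e(t)}{u_e}\ \ge\ t-2T_q-2DT_q\ \ge\ \frac t2 .$$

Summing over $U(t)$ and using (1) again gives

$$|U(t)|\,\frac t2\le\frac{t}{8D}\sum_en_e(t)\le\frac t8\,n(t).$$

Hence $|\{q:W_q>2t\}|\le|\{q:16DT_q>t\}|+n(t)/4$. Integrating over $t$ yields

$$\tfrac12C(x)\le\tfrac12\sum_qW_q\le16D\cdot\mathrm{OPT}+\tfrac14C(x),$$

which is the upper bound.

The lower bound is the usual Braess example [11, 17, 18]. Let $w=\lfloor(D-1)/2\rfloor\ge1$. Take nodes $0,\dots,2w+1$ with all edges $(v,v+1)$, and the edges $(0,2j-1)$ and $(2j,2w+1)$ for $1\le j\le w$. Edge $(v,v')$ has capacity one and transit time $v'-v$. Each of $n$ players sends one packet from $0$ to $2w+1$.

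If everybody starts at time $0$ and visits all nodes, the $j$-th player on the list arrives at time $2w+j$. This is an equilibrium. Every route contains an edge $(2j'-1,2j')$, and her predecessors occupy each such edge in its first $j-1$ usable steps. The $w$ disjoint routes give $\mathrm{OPT}\le n(2w+1)+n^2/(2w)$. Letting $n\to\infty$ proves the bound. ◀

## 5 Efficiency of general stable policies

A ranked policy may idle, and so it can leave room for lower ranked players. However, it must do so without regard to whether they are present. We first show that this costs a logarithmic factor.

▶ **Theorem 9.** *For every $D$, every stable policy has price of anarchy at least $\frac1{16}\log_2D$ in games of dilation at most $D$. This holds already on a directed path with unit capacities and unit transit times.*

**Proof.** It suffices to prove the bound $(m+1)/16$ for $D=2^m$. Take a path with $D$ edges. For $j=0,\dots,m$, *level $j$* consists of $2^j$ players whose routes partition the path into equal parts. Every player has $D$ packets.

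By Theorem 4 the policy is ranked. Name the players so that smaller levels come first in the ranking. Let $\mathcal G_j$ be the game on levels $0,\dots,j$, and let $x$ be an equilibrium of $\mathcal G_m$.

Every profile is a load $\sigma$ on a corridor, and the cost of player $i$ is $\sum_{\theta\ge0}\mathbb E B_i(\sigma,\theta)$. This cost does not change when the packets of later players are removed. Hence $x$ restricts to an equilibrium of each $\mathcal G_j$, with the same individual costs.

In $\mathcal G_j$, a schedule can serve the levels in the order $j,j-1,\dots,0$ and spend $2D$ steps on each. So

$$\mathrm{OPT}(\mathcal G_j)\le\sum_{p=0}^j2^pD\cdot2D(j-p+1)\le8D^22^j .$$

Let $\alpha$ be the price of anarchy, and let $C^{(j)}$ be the total cost of level $j$ under $x$. Then $2^{-j}C^{(j)}\le8\alpha D^2$.

Each edge is used by exactly one player of each level. These players have $(m+1)D$ packets in total, so their costs add up to at least $(m+1)^2D^2/2$. Averaging over the edges gives

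$$\frac{(m+1)^2D^2}{2}\le\sum_{j=0}^m2^{-j}C^{(j)}\le8\alpha(m+1)D^2 .$$

Thus $\alpha\ge(m+1)/16$. ◀

We now construct a policy that matches this bound. Each edge charges a price that grows exponentially with its load. The price is not paid in money: it is the probability that the packet is held back for a long time.

Let $L=\lceil\log_2D\rceil+3$. *Frame* $f\ge1$ consists of the steps $(f-1)L,\dots,fL-1$. *Epoch* $\ell\ge0$ consists of the frames $2^\ell,\dots,2^{\ell+1}-1$. For each edge $e$, choose $\delta_e\in\{0,\dots,L-1\}$ such that $L$ divides $\delta_e+\tau_e$, and put

$$\varphi_e(r)=\min\{1,\ 2^{(r-1)/u_e-L}\}.$$

**Algorithm 1: The backoff policy at edge $e$.**

1. Assign every arriving packet to the current frame.
2. At the end of frame $f$, sort the packets assigned to $f$ by increasing name of their owner, breaking ties by index.
3. *Stop* the $r$-th packet with probability $\varphi_e(r)$. Reassign each stopped packet to a uniformly random frame in the first half of the next epoch. All these choices are independent.
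4. Let the other packets enter $e$ in sorted order, $u_e$ per step, starting at time $fL+\delta_e$.

Since $\varphi_e(r)=1$ for $r>u_eL$, step 4 takes at most $L$ steps, so the capacity is respected. A packet that is assigned to frame $f$ and not stopped reaches the head of $e$ in frame $f+d_e$, where $d_e=1+\lceil\tau_e/L\rceil$. This shift does not depend on the other traffic. Appendix B verifies that all expected arrival times are finite.

▶ **Lemma 10.** *The backoff policy is stable.*

**Proof.** Give every packet its own random bits. Its position in step 2 and its entry time in step 4 depend only on packets of the same owner and of owners with smaller names. So no player's cost depends on players with larger names, and Lemma 5 applies. ◀

Fix a profile $x$. Let $Y_{e,f}$ be the number of packets assigned to frame $f$ at edge $e$. Let $S_{e,\ell}$ be the expected number of stops at $e$ in epoch $\ell$, and put $S_\ell=\sum_eS_{e,\ell}$. Define the *surcharge*

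$$\gamma_{e,f}=\varphi_e(Y_{e,f}+1)-2^{-L}\ \ge 0 .$$

The next lemma shows that surcharges are high only if the profile itself is expensive.

▶ **Lemma 11.** *For every edge $e$ and epoch $\ell$, we have $\sum_{f\text{ in epoch }\ell}\mathbb E\gamma_{e,f}\le S_{e,\ell}/u_e$. Moreover, $\sum_\ell2^\ell S_\ell\le C(x)/L$.*

**Proof.** We have $\varphi_e(1)=2^{-L}$ and $\varphi_e(r+1)\le2^{1/u_e}\varphi_e(r)\le(1+1/u_e)\varphi_e(r)$. Telescoping gives

$$\gamma_{e,f}\le\frac1{u_e}\sum_{r=1}^{Y_{e,f}}\varphi_e(r).$$

The expectation of the sum is the expected number of stops at $e$ in frame $f$. This proves the first claim.

A packet is stopped at most once per epoch. If its last stop is in epoch $\ell$, it arrives no earlier than $2^{\ell+1}L\ge L\sum_{\ell'\le\ell}2^{\ell'}$. Summing over the packets and taking expectations proves the second claim. ◀

▶ **Theorem 12.** *In games without links that have positive transit times and dilation at most $D$, the backoff policy has price of anarchy at most $2048\,(\lceil\log_2D\rceil+3)$.*

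**Proof.** Let $x$ be an equilibrium. For each packet $q$, let $\ell_q$ be the least integer with $2^{\ell_q}\ge128T_q$. Then $\sum_q2^{\ell_q}\le256\cdot\mathrm{OPT}$, and (1) gives

$$|\{q:e\in P_q,\ \ell_q\le\ell\}|\le u_e2^\ell/64. \tag{2}$$

*The deviation.* Player $i$ sends each of her packets $q$ along $P_q$. She releases it at the start of an independent, uniformly random frame in the first half of epoch $\ell_q$. No pure deviation improves on $x_i$, so this random one does not either. Probabilities concerning $q$ refer to the unilateral deviation of its owner.

Call $q$ *active* in epoch $\ell$ if $\ell=\ell_q$ or if $q$ was stopped in epoch $\ell-1$. An active packet starts in a uniformly random frame of the first half of the epoch. Since transit times are positive,

$$\sum_{e\in P_q}d_e\le2T_q\le2^{\ell-1}.$$

So the packet is either stopped or delivered within the epoch. Put $a_\ell=\sum_q\Pr[q\text{ is active in epoch }\ell]$ and $A=\sum_\ell2^\ell a_\ell$. The sum $A$ is finite because expected arrival times are finite. Epoch $\ell$ ends before time $2^{\ell+1}L$, and hence

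$$C(x)\le2LA. \tag{3}$$

*The probability of a stop.* Couple the deviation of $i$ with $x$ so that the players with smaller names move identically in both, while $i$ uses fresh randomness. Condition on the entire run of $x$. Condition also on the history of the deviation before epoch $\ell$, except for the start frames of her packets in epoch $\ell$. These start frames are then independent and uniform.

At each remaining edge of its path, an active packet has a *planned frame*, to which it is assigned unless it is stopped earlier. The planned frame is the start frame plus a constant, and it lies in epoch $\ell$.

Let $q$ be active with planned frame $f$ at edge $e$. Let $Z$ be the number of other active packets of $i$ with the same planned frame at $e$. Given all start frames, $q$ is stopped at $e$ in this epoch with probability at most

$$\varphi_e(Y_{e,f}+Z+1)\le2^{Z/u_e}\,(2^{-L}+\gamma_{e,f}).$$

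Given $f$, the variable $Z$ is a sum of independent indicators, each with mean at most $2^{1-\ell}$. By (2),

$$\mathbb E\big[2^{Z/u_e}\mid f\big]\le\Big(1+\frac{2^{1-\ell}}{u_e}\Big)^{u_e2^\ell/64}\le\exp(1/32)\le2 .$$

The frame $f$ takes each value with probability at most $2^{1-\ell}$. We average over $f$, sum over the at most $D$ edges of $P_q$, and remove the conditioning. In the surcharge term, we bound the indicator that $q$ is active by $1$. Using $2D\,2^{-L}\le\frac14$ and Lemma 11, we obtain

$$\Pr[q\text{ is stopped in epoch }\ell]\le\frac14\Pr[q\text{ is active in epoch }\ell]+2^{2-\ell}\sum_{e\in P_q}\frac{S_{e,\ell}}{u_e}.$$

*Summation.* Sum this inequality over all packets with $\ell_q\le\ell$. By (2),

$$a_{\ell+1}\le|\{q:\ell_q=\ell+1\}|+\frac{a_\ell}4+\frac{S_\ell}{16}.$$

Multiply by $2^{\ell+1}$ and sum over $\ell$. As $a_0=0$, Lemma 11 gives

$$A\le256\cdot\mathrm{OPT}+\frac A2+\frac{C(x)}{8L}.$$

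Together with (3), this yields $C(x)\le1024L\cdot\mathrm{OPT}+\frac12C(x)$, which proves the theorem. ◀

Combining Corollary 6, Lemma 10 and Theorems 8, 9 and 12 answers the operator's second question.

▶ **Corollary 13.** *Consider the games without links that have positive transit times and dilation at most $D$. The best price of anarchy achieved on them by a stable local policy is $\Theta(\log D)$. The best achieved by a stable non-idling local policy is $\Theta(D)$.*

## A Proof of Theorem 7 for random duels

Suppose that both participants of a duel lose with positive probability. In the following game all capacities are one, every player has one packet, and every edge lies on routes of at most two players. So duels are the only conflicts, and the loser waits one step.

*The game.* For $k=1,2$ there are a *chooser* $A_k$ and a *messenger* $J_k$. The only route of $J_k$ passes an edge $e_k$ and then an edge $e'_k$. The chooser $A_k$ has two routes.

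- Her *safe* route passes $e_k$ and then a private edge of transit time $\lambda_k$.
- Her *risky* route passes $e'_{3-k}$ and then her own *ladder*, which is a path of $m$ blocks with $m$ edges each.

Each ladder edge is crossed by its own helper, whose name is larger than those of the choosers. Released at time $0$, a helper in block $d$ reaches her ladder edge $d$ steps after an undelayed chooser released at time $0$ would.

Every player has her own source and sink, and all connections are separate edges. The network is acyclic, and no further routes arise. The edge on which $A_2$ approaches $e'_1$ has transit time one. Apart from this edge, the two edges of length $\lambda_k$, and the helpers' access edges, all transit times are zero.

*Release times.* A helper released at time $0$ has expected delay less than one, so this release time is strictly best for her. The same holds for a chooser on her safe route.

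With all helpers released at time $0$, let $\Phi(\delta)$ be a chooser's expected delay after the ladder if her delay before it is $\delta$. Then $\Phi(0)=0$. Using the same coin at each ladder edge shows that $\Phi$ is non-decreasing. If $\beta>0$ is her probability of losing to a helper, then

$$\Phi(1)\ge(m+1)\big(1-(1-\beta)^m\big)^m\longrightarrow\infty\qquad(m\to\infty).$$

On the risky route, release time $0$ gives expected delay less than $\Phi(1)$. Every later release gives at least $\Phi(1)$.

A messenger who reaches $e'_k$ at time $\delta$ has expected arrival time in $[\delta,\delta+1)$, which is strictly increasing in $\delta$. Release time $0$ gives $\delta\le1$, and $\delta=0$ with positive probability. Every later release gives $\delta\ge1$. Thus, in an equilibrium, everybody starts at time $0$.

*Route choices.* If $A_k$ takes her risky route, $J_k$ reaches $e'_k$ at time $0$. If $A_k$ takes her safe route, $J_k$ reaches it at time $1$ with positive probability, and at time $0$ otherwise.

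On their risky routes, $A_1$ reaches $e'_2$ at time $0$ and $A_2$ reaches $e'_1$ at time $1$. So the risky route of $A_1$ is more expensive when $A_2$ plays risky, and the risky route of $A_2$ is more expensive when $A_1$ plays safe. In both cases the difference is a positive constant times $\Phi(1)$, which exceeds $2$ for large $m$.

The safe route of $A_k$ costs $\lambda_k$ plus a constant in $(0,1)$, whatever the other chooser does. Choose the integer $\lambda_k$ so that this cost lies strictly between her two risky costs. In an equilibrium, $A_1$ then plays safe if and only if $A_2$ plays risky, while $A_2$ plays safe if and only if $A_1$ plays safe. This is impossible. ◀

## B Expected arrival times under the backoff policy

Fix a profile of any game without links. Let $\ell$ be so large that all packets are released before epoch $\ell-1$ and $2^{\ell-2}>\sum_{e\in E}d_e$. Then every packet still under way at the start of epoch $\ell$ was stopped in epoch $\ell-1$.

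These packets restart in independent, uniformly random frames. So the probability that two of them have the same planned frame at some edge is $O(2^{-\ell})$. If this does not happen, each of them passes its next edge with probability $1-2^{-L}\ge7/8$.

Hence, in every sufficiently late epoch and given the past, some packet passes an edge with probability at least $3/4$, unless all have arrived. Let $R$ be the total number of edges on the chosen paths, counted with multiplicity. After $R$ such successes all packets have arrived. The probability that some packet is still under way in epoch $\ell$ is therefore $O(\ell^R4^{-\ell})$. Since epoch $\ell$ ends before time $2^{\ell+1}L$, all expected arrival times are finite. ◀
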